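\documentclass[11pt]{article}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}

\title{Two Linear Bounds: A Short Proof of the Stability Criterion for
$\alpha$-R\'enyi Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under misspecification, an ensemble can predict better than the best single
model. Cordero-Encinar, Tyukin and Duncan describe the onset of this effect by
expanding their $\alpha$-R\'enyi risk around a point mass, which produces the
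stability matrix $V-\alpha J$. We give a short, complete proof of the expansion.
The loss lies between two functionals that are linear in the posterior, and one
application of Fatou's lemma closes the gap, so that no Taylor remainder has to
be bounded as a function of the data. As printed, the expansion is false: it
lacks tail conditions, and without them it can have the wrong sign. We supply
the conditions and show in what sense the two principal ones are necessary. We
also give a short proof of the accompanying self-consistency equation, without
its positivity hypothesis.
\end{abstract}

\section{Introduction}

A model fitted to conflicting data must compromise, whereas an ensemble can
divide the data among its members. Whether training exploits this freedom
depends on the objective. Variational Bayes averages the losses of the members,
and so gives no reward for specialisation. Predictively oriented posteriors
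\cite{McLatchie,Masegosa} score the mixture, and so they do reward it.

Cordero-Encinar, Tyukin and Duncan \cite{CTD} join these two objectives by a
family indexed by $\alpha\in(0,1]$, and use it to post-train language models.
Their central theoretical result \cite[Prop.~3]{CTD} says that giving a point
mass a small covariance $\Sigma$ changes the population risk by
\[
\tfrac12\Tr\big((V-\alpha J)\Sigma\big)+o(\|\Sigma\|),
\]
where $V$ is the expected Hessian of the log-loss and $J$ is the second moment
of the score.

Their argument expands the powered likelihood, averages over the parameter,
expands a logarithm, and averages over the data. Both averages are applied to
$o(\cdot)$ terms without justification, and both steps can fail. One way to
complete such an argument is to carry higher-order remainders through the
logarithm and bound their expectations \cite{Kostal,KB}. A second, used in
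testing for heterogeneity, assumes a form of differentiability in quadratic mean
\cite{Gu}.

In this paper we avoid the data-dependent remainder. We bound the loss below by
a tangent line and above by Jensen's inequality. Both bounds are linear in the
posterior, so the data can be averaged out \emph{before} they are expanded. The
lower bound then already has the required form. The upper bound is too large by
a Jensen gap, which is nonnegative and need only be estimated from below. This
is the direction that Fatou's lemma provides.

The contributions are as follows.
\begin{enumerate}[leftmargin=1.4em]
\item We prove the pointwise and population expansions for every
$\alpha\in(0,1]$ and every dimension, assuming two derivatives at a single point
(Proposition~\ref{prop:main}).
\item We show that the printed statement needs correction
(Example~\ref{ex:counter}). Our pointwise conditions cannot be weakened, and our
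extra condition for the population lower bound is necessary on any class of
posteriors closed under mixing with the point mass
(Proposition~\ref{prop:sharp}).
\item We prove the other structural result of that paper, the self-consistency
equation \cite[Prop.~1]{CTD}, in full. The proof needs no strong convexity
lemma, Pinsker inequality or derivative of the entropy
(Proposition~\ref{prop:fixed}).
\end{enumerate}
Proofs are collected in App.~\ref{app:proofs}, and App.~\ref{app:related}
records the sources of the ideas.

\section{Setup}

Let $\Theta\subseteq\mathbb R^d$ and fix $\alpha\in(0,1]$. For an observation
$z=(x,y)$, write $p_\vartheta(z)=p_\vartheta(y\mid x)$ for the likelihood, taken
to be finite and jointly measurable, and put
$L_\vartheta(z)=-\log p_\vartheta(z)$. The symbol $\E_Q$ averages over
$\vartheta\sim Q$, and $\E_{P^\star}$ averages over data $Z\sim P^\star$.

\paragraph{Loss, risk and objective}
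The loss of a distribution $Q$, its population risk, and the risk of a single
parameter are
\[
\ell_\alpha(Q;z)=-\frac1\alpha\log\E_Q\,p_\vartheta(z)^\alpha,\qquad
\mathcal R_\alpha(Q)=\E_{P^\star}\ell_\alpha(Q;Z),\qquad
R(\vartheta)=\E_{P^\star}L_\vartheta(Z).
\]
Given observations $z_1,\dots,z_N$, a prior $\pi_0$ and $\lambda>0$, the
variational objective is
\[
\mathcal F_\alpha(Q)=\sum_{i=1}^N\ell_\alpha(Q;z_i)+\lambda\KL(Q\|\pi_0).
\]
Its domain $\mathcal Q$ is the convex set on which all these terms are finite.

\paragraph{The local expansion}
Fix an interior point $\theta$ of $\Theta$ at which
$\vartheta\mapsto L_\vartheta(z)$ is twice differentiable for the observations
considered, with gradient $g_z$ and Hessian $H_z$. In population statements we
assume that the expectations in
\[
V=\E_{P^\star}H_Z,\qquad J=\E_{P^\star}[g_Zg_Z^\top],\qquad M_\alpha=V-\alpha J
\]
are finite. Let $Q_n$ have mean $\theta$ and covariance $\Sigma_n\ne0$, with
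$s_n:=\Tr\Sigma_n\to0$. Note that $o(s_n)$ and $o(\|\Sigma_n\|)$ mean the same
thing. The two assertions of \cite[Prop.~3]{CTD} are
\begin{align}
\ell_\alpha(Q_n;z)&=L_\theta(z)+\tfrac12\Tr(H_z\Sigma_n)
 -\tfrac\alpha2\,g_z^\top\Sigma_ng_z+o(s_n),\label{eq:point}\\
\mathcal R_\alpha(Q_n)&=R(\theta)+\tfrac12\Tr(M_\alpha\Sigma_n)+o(s_n).
\label{eq:pop}
\end{align}

\section{The $\alpha$-R\'enyi framework through linear bounds}

\subsection{Bounds on the $\alpha$-R\'enyi loss}

Define the responsibility of $\vartheta$ relative to the point mass
$\delta_\theta$, and its average over the data, by
\[
w_z(\vartheta)=\Big(\frac{p_\vartheta(z)}{p_\theta(z)}\Big)^{\alpha},
\qquad D(\vartheta)=\E_{P^\star}w_Z(\vartheta)\in[0,\infty].
\]

\begin{lemma}[Two linear bounds]\label{lem:bounds}
If $\vartheta\mapsto L_\vartheta(z)$ is $Q$-integrable, then
\[
L_\theta(z)+\frac{1-\E_Qw_z}{\alpha}\;\le\;\ell_\alpha(Q;z)\;\le\;
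\E_QL_\vartheta(z).
\]
\end{lemma}

The lower bound is the tangent to the loss at $\delta_\theta$. The upper bound
is the variational Bayes loss.

\subsection{Characterisation of the $\alpha$-R\'enyi posterior}

Taking the tangent at a general $Q$ identifies the minimiser of
$\mathcal F_\alpha$. This result is not used in Section~\ref{sec:stability}.

\begin{proposition}[Self-consistency]\label{prop:fixed}
For $Q\in\mathcal Q$, put
\[
w_i(\vartheta)=\frac{p_\vartheta(z_i)^\alpha}
{\int p_{\vartheta'}(z_i)^\alpha\,Q(d\vartheta')},\qquad
W=\frac1{\lambda\alpha}\sum_{i=1}^Nw_i,\qquad
\mathcal Z=\int e^W\,d\pi_0.
\]
Then $Q$ minimises $\mathcal F_\alpha$ if and only if $\mathcal Z<\infty$ and
$dQ/d\pi_0=e^W/\mathcal Z$. In that case
\[
\mathcal F_\alpha(Q')-\mathcal F_\alpha(Q)\ge\lambda\KL(Q'\|Q)
\qquad\text{for all }Q'\in\mathcal Q,
\]
so the minimiser is unique.
\end{proposition}

This contains both directions of \cite[Prop.~1]{CTD}. Positivity of the density,
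which is assumed there, is part of the conclusion here.

\subsection{Stability of a Dirac posterior}\label{sec:stability}

Small covariance does not keep all the mass near $\theta$. The variance may come
from a small mass placed far away, about which derivatives at $\theta$ say
nothing.

\begin{example}[The unrestricted expansion has the wrong sign]\label{ex:counter}
Take $p_\vartheta=\mathcal N(\vartheta,1)$, $\theta=0$ and $\alpha=1$, and let
\[
P^\star=\tfrac{31}{32}\delta_0+\tfrac1{64}(\delta_4+\delta_{-4}),\qquad
Q_\varepsilon=(1-\varepsilon)\delta_0+\tfrac\varepsilon2(\delta_4+\delta_{-4}).
\]
The model is smooth, and $Q_\varepsilon$ has mean $0$ and variance
$16\varepsilon\to0$, so every hypothesis of \cite[Prop.~3]{CTD} holds. Since
$V=1$ and $J=\frac12$, formula \eqref{eq:pop} predicts an increase in risk of
$4\varepsilon+o(\varepsilon)$. In fact,
\begin{align*}
\mathcal R_1(Q_\varepsilon)-R(0)
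&=-\E_{P^\star}\log\big(1-\varepsilon+\varepsilon e^{-8}\cosh4Z\big)\\
&=\varepsilon\big(1-e^{-8}\,\E_{P^\star}\cosh4Z\big)+O(\varepsilon^2),
\end{align*}
and the coefficient of $\varepsilon$ is at most $1-e^8/64<-45$. As $P^\star$ has
only three atoms, \eqref{eq:point} also fails at one of them.
\end{example}

To exclude this, we impose Lindeberg's condition
\begin{equation}
\int_{|\vartheta-\theta|>\delta}|\vartheta-\theta|^2\,dQ_n=o(s_n)
\qquad\text{for every }\delta>0.\tag{L}\label{eq:L}
\end{equation}
Call a function $h$ on $\Theta$ \emph{regular} if it is twice differentiable at
$\theta$ and
\[
\int_{|\vartheta-\theta|>\delta}|h|\,dQ_n=o(s_n)
\qquad\text{for every }\delta>0.
\]
Under \eqref{eq:L}, this tail requirement holds for every $h$ with
$|h|\le C(1+|\vartheta|^2)$. If the supports of $Q_n$ shrink to $\theta$, then
\eqref{eq:L} and all tail requirements are automatic.

\begin{lemma}[Averaging a Taylor expansion]\label{lem:taylor}
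Under \eqref{eq:L}, every regular $h$ satisfies
\[
\E_{Q_n}h=h(\theta)+\tfrac12\Tr\big(\nabla^2h(\theta)\Sigma_n\big)+o(s_n).
\]
\end{lemma}

We can now state the main result.

\begin{proposition}[Expansion at a point mass]\label{prop:main}
Assume \eqref{eq:L}.
\begin{enumerate}[label=(\alph*)]
\item (\emph{Pointwise expansion}) If $w_z$ is regular, then \eqref{eq:point}
holds. In particular, it holds whenever $p_\vartheta(z)$ is bounded in
$\vartheta$.
\item (\emph{Population bounds}) Suppose that $w_z$ and
$\vartheta\mapsto L_\vartheta(z)$ are regular for $P^\star$-a.e.\ $z$, that $L$
is $Q_n\otimes P^\star$-integrable, and that $R$ is regular with
$\nabla^2R(\theta)=V$. Then
\begin{equation}
\frac{1-\E_{Q_n}D}{\alpha}\;\le\;\mathcal R_\alpha(Q_n)-R(\theta)\;\le\;
\tfrac12\Tr(M_\alpha\Sigma_n)+o(s_n).\label{eq:squeeze}
\end{equation}
\item (\emph{Population expansion}) If in addition
\begin{equation}
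\E_{Q_n}D=1-\tfrac\alpha2\Tr(M_\alpha\Sigma_n)+o(s_n),\tag{D}\label{eq:D}
\end{equation}
then \eqref{eq:pop} holds. Condition \eqref{eq:D} is satisfied whenever $D$ is
regular and $\nabla^2D(\theta)=\E_{P^\star}\nabla^2w_Z(\theta)$.
\end{enumerate}
\end{proposition}

Apart from tails and integrability, the hypotheses say only that $R$ and $D$ can
be differentiated twice under the expectation at $\theta$. For an empirical
distribution $P^\star$ this is automatic.

The next result explains why \eqref{eq:L} and \eqref{eq:D} are the right
conditions. A \emph{dilution} of $(Q_n)$ is a sequence
$(1-\varepsilon_n)\delta_\theta+\varepsilon_nQ_n$ with $\varepsilon_n\in(0,1]$.
It has mean $\theta$ and covariance $\varepsilon_n\Sigma_n$, so the printed
statement covers it whenever it covers $(Q_n)$.

\begin{proposition}[Necessity of the conditions]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
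\item If \eqref{eq:point} holds for the model $\mathcal N(\vartheta,I_d)$ at the
observation $z=\theta$, then \eqref{eq:L} holds.
\item Under \eqref{eq:L}, in any model, \eqref{eq:point} holds only if $w_z$ is
regular.
\item Under the hypotheses of Proposition~\ref{prop:main}(b), the expansion
\eqref{eq:pop} holds along every dilution of $(Q_n)$ if and only if
\eqref{eq:D} holds.
\end{enumerate}
\end{proposition}

The conclusion that misspecification can favour spread does not need
\eqref{eq:D}.

\begin{corollary}[The critical value of $\alpha$]\label{cor:critical}
Suppose that $R$ is twice differentiable at $\theta$ with Hessian $V$, and that
$J$ is positive definite. Put
$\alpha_{\mathrm{critical}}=\min_{u\ne0}u^\top Vu/u^\top Ju$.
If $\alpha>\alpha_{\mathrm{critical}}$ and $u$ attains the minimum, then
$\frac12(\delta_{\theta+tu}+\delta_{\theta-tu})$ has smaller risk than
$\delta_\theta$ for all small $t>0$. If $\alpha<\alpha_{\mathrm{critical}}$, then
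every sequence covered by Proposition~\ref{prop:main}(c) eventually has larger
risk than $\delta_\theta$.
\end{corollary}

For a regular prior potential $U$, adding $\lambda\E_QU$ to the risk replaces
$M_\alpha$ by $M_\alpha+\lambda\nabla^2U(\theta)$, by Lemma~\ref{lem:taylor}.
This recovers \cite[Cor.~1]{CTD}. We finish with the two families of posteriors
used in that paper.

\begin{remark}[Gaussian posteriors]
Let $Q_n=\mathcal N(\theta,\Sigma_n)$, and write
$v=\vartheta-\theta=\Sigma_n^{1/2}\xi$ with $\xi$ standard normal. Since
$|v|^2\le s_n|\xi|^2$, for every $C>0$ we have
\[
\int_{|v|>\delta}e^{C|v|^2}\,dQ_n
\le\delta^{-4}s_n^2\,\E\big[|\xi|^4e^{Cs_n|\xi|^2}\big]=O(s_n^2).
\]
Thus \eqref{eq:L} holds, as does the tail requirement for any
$|h|\le Ce^{C|v|^2}$. In the contaminated regression of \cite[Example~2]{CTD},
$L$ and $R$ are quadratic, each $w_z$ is bounded, and
\[
D(\theta+v)=\E_{P^\star}\exp\Big\{\frac{\alpha}{\sigma^2}
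\Big(r\,\phi^\top v-\tfrac12(\phi^\top v)^2\Big)\Big\}.
\]
Here the feature $\phi$ is bounded, and the residual $r$ is conditionally a
mixture of Gaussians with variance $\sigma^2$ and bounded means. Hence
$D\le Ce^{C|v|^2}$, and $D$ can be differentiated under the expectation. All of
Proposition~\ref{prop:main} applies, on both sides of the critical value.
\end{remark}

\begin{remark}[Finite ensembles]
Let $Q_n$ consist of $m$ equally weighted particles, with $m$ fixed. They lie
within $\sqrt{ms_n}$ of $\theta$, so every tail condition holds. Here
\eqref{eq:D} can be replaced by the assumption that $L_\vartheta(z)$ is
$K(z)$-Lipschitz on a fixed ball about $\theta$, with $\E_{P^\star}K^2<\infty$.
Indeed, Hoeffding's lemma \cite{Hoeffding} states that
$\log\E e^{t(X-\E X)}\le t^2(b-a)^2/8$ when $a\le X\le b$. For large $n$ it gives
\[
0\le\E_{Q_n}L_\vartheta(z)-\ell_\alpha(Q_n;z)\le\tfrac\alpha2\,mK(z)^2s_n.
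\]
Dominated convergence then replaces Fatou's lemma in the proof of
Proposition~\ref{prop:main}(b), and the upper bound in \eqref{eq:squeeze}
becomes \eqref{eq:pop}.
\end{remark}

\section{Discussion}

The stability matrix arises in two ways. It is $-1/\alpha$ times the Hessian of
the mean responsibility $D$, which gives the lower bound. It is also the
curvature $V$ of the ordinary risk less the curvature $\alpha J$ of the Jensen
gap, which gives the upper bound. Because the two agree, the error of the
pointwise expansion never has to be dominated.

The simplification lies in this passage to the population risk. The pointwise
part is the Taylor calculation of \cite{CTD}, with its missing hypothesis
supplied. We do not prove their statement as printed, since
Example~\ref{ex:counter} refutes it. Nor do we claim that our assumptions on $L$
and $R$ are necessary; they are those under which Lemma~\ref{lem:taylor} gives
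the corresponding expansion for variational Bayes.

Example~\ref{ex:counter} also limits the use of $\alpha_{\mathrm{critical}}$ as a
diagnostic. Above the threshold, splitting the model lowers the risk. Below it,
distant specialists with small weights may still do so.

\appendix

\section{Proofs}\label{app:proofs}

The proof of the main result, Proposition~\ref{prop:main}, uses only
Lemmas~\ref{lem:bounds} and~\ref{lem:taylor}.

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
By definition,
\begin{equation}
\ell_\alpha(Q;z)=L_\theta(z)-\alpha^{-1}\log\E_Qw_z.\label{eq:ratio}
\end{equation}
Now use $\E_Q\log w_z\le\log\E_Qw_z\le\E_Qw_z-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The functional $\Phi(Q')=\KL(Q'\|\pi_0)-\E_{Q'}W$ is finite and convex on
$\mathcal Q$. Put $\psi(x)=x-1-\log x\ge0$. Since $\E_Qw_i=1$,
\begin{equation}
\mathcal F_\alpha(Q')-\mathcal F_\alpha(Q)
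=\lambda\big[\Phi(Q')-\Phi(Q)\big]+\frac1\alpha\sum_{i=1}^N\psi(\E_{Q'}w_i).
\label{eq:identity}
\end{equation}
When $\mathcal Z<\infty$, let $G=e^W\pi_0/\mathcal Z$, so that
$\Phi(Q')=\KL(Q'\|G)-\log\mathcal Z$. If $Q=G$, the bracket in
\eqref{eq:identity} equals $\KL(Q'\|Q)$. This proves the stated inequality, and
with it minimality and uniqueness.

Conversely, let $Q$ be a minimiser, and apply \eqref{eq:identity} to
$(1-t)Q+tQ'$. Convexity of $\Phi$ and $\psi(1+x)=O(x^2)$ give
$0\le\lambda t[\Phi(Q')-\Phi(Q)]+O(t^2)$ as $t\downarrow0$. Hence $Q$ minimises
$\Phi$ on $\mathcal Q$. Let $G_k$ have $\pi_0$-density
$e^W\mathbf 1_{\{W\le k\}}/\mathcal Z_k$, where $\mathcal Z_k$ normalises. This
density is bounded, the $w_i$ are bounded on its support, and
$\{W\le k\}\uparrow\Theta$. Thus $G_k\in\mathcal Q$ for large $k$, and
$\Phi(Q)\le\Phi(G_k)=-\log\mathcal Z_k$. Letting $k\to\infty$ gives
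$\mathcal Z<\infty$ and $\KL(Q\|G)=\Phi(Q)+\log\mathcal Z\le0$, so $Q=G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $T$ be the second-order Taylor polynomial of $h$ at $\theta$. Its
$Q_n$-average is $h(\theta)+\frac12\Tr(\nabla^2h(\theta)\Sigma_n)$. Given
$\eta>0$, choose $\delta$ such that $|h-T|\le\eta|\vartheta-\theta|^2$ for
$|\vartheta-\theta|\le\delta$. Outside this ball,
$|h-T|\le|h|+C_\delta|\vartheta-\theta|^2$. Therefore
$\E_{Q_n}|h-T|\le\eta s_n+o(s_n)$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Pointwise expansion.} We have $w_z(\theta)=1$ and
$\nabla^2w_z(\theta)=-\alpha(H_z-\alpha g_zg_z^\top)$. By
Lemma~\ref{lem:taylor},
\begin{equation}
\E_{Q_n}w_z=1-\tfrac\alpha2\Tr\big((H_z-\alpha g_zg_z^\top)\Sigma_n\big)+o(s_n).
\label{eq:w}
\end{equation}
By \eqref{eq:ratio} and $\log(1+x)=x+O(x^2)$, this is equivalent to
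\eqref{eq:point}.

\emph{Population bounds.} The lower bound in \eqref{eq:squeeze} is the lower
bound of Lemma~\ref{lem:bounds}, averaged over $Z$ by Tonelli's theorem. For the
upper bound, consider the Jensen gap
\[
\Gamma_n(z)=\E_{Q_n}L_\vartheta(z)-\ell_\alpha(Q_n;z)\ge0.
\]
By Lemma~\ref{lem:taylor} and \eqref{eq:point}, the quantity
$(\Gamma_n(z)-\frac\alpha2g_z^\top\Sigma_ng_z)/s_n$ tends to zero for almost
every $z$. It is bounded below by the integrable function
$-\frac\alpha2|g_z|^2$, so Fatou's lemma gives
$\E_{P^\star}\Gamma_n\ge\frac\alpha2\Tr(J\Sigma_n)-o(s_n)$. By Fubini's theorem
and Lemma~\ref{lem:taylor} applied to $R$,
\[
\mathcal R_\alpha(Q_n)=\E_{Q_n}R-\E_{P^\star}\Gamma_n
\le R(\theta)+\tfrac12\Tr(V\Sigma_n)-\tfrac\alpha2\Tr(J\Sigma_n)+o(s_n).
\]

\emph{Population expansion.} Condition \eqref{eq:D} says that the two ends of
\eqref{eq:squeeze} agree up to $o(s_n)$. The last assertion is
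Lemma~\ref{lem:taylor} applied to $D$, since $D(\theta)=1$ and
$\E_{P^\star}\nabla^2w_Z(\theta)=-\alpha M_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Part (a).} Here $w_z=e^{-u}$ with $u=\frac\alpha2|\vartheta-\theta|^2$,
and $g_z=0$, $H_z=I_d$. The equivalent form \eqref{eq:w} of \eqref{eq:point}
reads $\E_{Q_n}[e^{-u}-1+u]=o(s_n)$. The ratio $(e^{-u}-1+u)/u$ is positive and
increasing for $u>0$. The integrand is therefore nonnegative, and at least
$c_\delta|\vartheta-\theta|^2$ when $|\vartheta-\theta|>\delta$, for some
$c_\delta>0$. This gives \eqref{eq:L}.

\emph{Part (b).} For small $\delta$, the function
$w_z\mathbf 1_{\{|\vartheta-\theta|\le\delta\}}$ is bounded and hence regular. By
Lemma~\ref{lem:taylor}, its average has the expansion on the right of
\eqref{eq:w}. Subtracting this from \eqref{eq:w} leaves
$\int_{|\vartheta-\theta|>\delta}w_z\,dQ_n=o(s_n)$. As $w_z\ge0$, the same holds
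for larger $\delta$.

\emph{Part (c).} Dilution multiplies $\Sigma_n$, every tail integral and
$\E_{Q_n}D-1$ by $\varepsilon_n$. It therefore preserves the hypotheses of
Proposition~\ref{prop:main}(b) and condition \eqref{eq:D}, which proves
sufficiency.

For necessity, put
\[
a_n(\varepsilon)
=\frac{\mathcal R_\alpha\big((1-\varepsilon)\delta_\theta+\varepsilon Q_n\big)
-R(\theta)}{\varepsilon}
=\E_{P^\star}\bigg[
\frac{-\log\big(1+\varepsilon(\E_{Q_n}w_Z-1)\big)}{\alpha\varepsilon}\bigg].
\]
By convexity of $-\log$, the integrand decreases to $(1-\E_{Q_n}w_Z)/\alpha$ as
$\varepsilon\downarrow0$. At $\varepsilon=1$ it is at most the integrable
function $\E_{Q_n}L_\vartheta(Z)-L_\theta(Z)$. Monotone convergence gives
\[
a_n(\varepsilon)\downarrow b_n:=(1-\E_{Q_n}D)/\alpha\in[-\infty,\infty).
\]
Choose $\varepsilon_n$ with $b_n\le a_n(\varepsilon_n)\le\max(b_n,-1)+s_n/n$. The
expansion along this dilution says that
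$a_n(\varepsilon_n)=\frac12\Tr(M_\alpha\Sigma_n)+o(s_n)$, which tends to zero.
Hence $b_n>-1$ for large $n$, and
$b_n=\frac12\Tr(M_\alpha\Sigma_n)+o(s_n)$. This is \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
The two-point distributions have shrinking supports and covariance
$t^2uu^\top$. By Proposition~\ref{prop:main}(b), their excess risk is at most
$\frac12t^2u^\top M_\alpha u+o(t^2)$, and $u^\top M_\alpha u<0$ when
$\alpha>\alpha_{\mathrm{critical}}$. When $\alpha<\alpha_{\mathrm{critical}}$,
the matrix $M_\alpha$ is positive definite, so $\Tr(M_\alpha\Sigma_n)\ge cs_n$
for some $c>0$. Now apply \eqref{eq:pop}.
\end{proof}

\section{Related work}\label{app:related}

\paragraph{Stability of ensembles.}
The objective, the expansions \eqref{eq:point} and \eqref{eq:pop}, the Hessian
calculation behind \eqref{eq:w}, and the critical value are due to \cite{CTD}.
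The Jensen bound in Lemma~\ref{lem:bounds} also appears there, and Masegosa
\cite{Masegosa} earlier treated the Jensen gap as a reward for diversity. Lin,
Frazier, Cordero Encinar and Oates \cite[\S4.1.3]{Lin} find a similar threshold
for a related objective by Taylor expansion along symmetric two-point splits.
They observe that such a local analysis does not establish global optimality. We
know of no earlier complete proof of \eqref{eq:pop} in the generality of
Proposition~\ref{prop:main}.

\paragraph{Mixtures with small variance.}
For $\alpha=1$ the expansion is classical in the study of overdispersion
\cite{Cox}, and Chesher \cite{Chesher} connected it with White's information
matrix test \cite{White}. Gu \cite{Gu} treats scale families of mixing
distributions, aiming at a stochastic expansion of the likelihood ratio. The
papers \cite{IK,Kostal} expand the mutual information of a weak signal, and
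\cite{KB} expands the population likelihood of Gaussian mixtures to higher
order. The function $D-1$ is a population version of Lindsay's gradient function
\cite{Lindsay} for the kernel $p_\vartheta^\alpha$, and the limit $b_n$ above is
the associated directional derivative. The rare, distant atoms of
Example~\ref{ex:counter} are analogous to on--off signalling in information
theory \cite{Verdu}.

\paragraph{Exchanging limits and expectations.}
Lemma~\ref{lem:taylor} is the truncation argument familiar from Lindeberg's
central limit theorem \cite{Lindeberg}. Applying Fatou's lemma to a sequence
trapped between two others is the idea of Pratt's lemma \cite{Pratt}. What we
add is the choice of the two linear bounds for this loss, together with the
necessity statements.

\paragraph{Entropy-regularised objectives.}
The ideas in Proposition~\ref{prop:fixed} are known, and we claim an improvement
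there only over the proof in \cite{CTD}. Comparison with the Gibbs measure of a
linearised objective is used in \cite{Nitanda,Chizat}. Chazal et al.\
\cite[Prop.~7]{Chazal} derive self-consistency by showing that a minimiser also
minimises the linearised objective. At the minimiser, \eqref{eq:identity} is the
decomposition of Sharrock et al.\ \cite[Cor.~2.3]{Sharrock}, who also prove
existence for bounded features. Javeed et al.\ \cite{Javeed} obtain the
exponential form for $\alpha=1$ through convex duality.

\end{document}
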